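# The price of identifiability for permutation-equivalence tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz symmetric tensor of fixed order $m\ge2$ and dimension $d$ is observed in standard Gaussian noise after an unknown permutation. Up to permutation, it can be estimated at rate $d^{-2m/(m+2)}$, ignoring logarithms. Estimating the tensor itself requires choosing a representative of each equivalence class, which is usually done by assuming monotone degrees. We drop that assumption and optimize over all choices of representatives, including randomized ones. When the slices are Lipschitz in mean square, the optimal risk is $d^{-2m/(m+3)}$ up to a logarithmic factor. The upper bound uses a random seed and exponential time. For entrywise Lipschitz tensors, the optimal risk lies between $d^{-2m/(m+8/3)}$ and $d^{-2m/(m+3)}$ up to logarithms. In both classes, every way of making the whole model identifiable loses a power of $d$.

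## 1 Permuted tensors and their representatives

For an order-$m$ tensor $\Theta$ indexed by $[d]^m$ and a permutation $\sigma$ of $[d]$, write
$$(\Theta\circ\sigma)(i_1,\dots,i_m)=\Theta(\sigma(i_1),\dots,\sigma(i_m)).$$
Let $[\Theta]$ be the set of all these tensors, and let $\Theta_i=\Theta(i,\cdot,\dots,\cdot)$ be the $i$th slice. Norms and inner products are averages over entries, so that $\|\Theta\|^2=d^{-m}\|\Theta\|_F^2$ and $\|\Theta_i\|^2=d^{-(m-1)}\|\Theta_i\|_F^2$. The positive constants $c,C$ depend only on $m$ and may change from line to line.

**Definition 1** (Smoothness classes). We consider three nested classes of symmetric tensors, $\mathcal P_{\rm entry}\subset\mathcal P_{\rm slice}\subset\mathcal P_{\rm Sob}$:
$$\begin{aligned}
\mathcal P_{\rm entry}&=\{\Theta: |\Theta(\omega)-\Theta(\omega')|\le|\omega-\omega'|_1/d\ \text{ for all }\omega,\omega'\in[d]^m\},\\
\mathcal P_{\rm slice}&=\{\Theta: \|\Theta_{i+1}-\Theta_i\|\le 1/d\ \text{ for all } i<d\},\\
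\mathcal P_{\rm Sob}&=\{\Theta: d^{-1}\textstyle\sum_{i<d}\|\Theta_{i+1}-\Theta_i\|^2\le d^{-2}\}.
\end{aligned}$$
The first is the Lipschitz class of Wang [17]. The last is a discrete Sobolev ball.

**Model 1.** We observe $\mathcal Y=\Theta\circ\sigma+\mathcal E$, where $\Theta$ and $\sigma$ are unknown and $\mathcal E$ has independent $N(0,1)$ entries.

The law of $\mathcal Y$ determines only $[\Theta]$ once $\sigma$ is treated as a nuisance. To speak of estimating the tensor, one must say which member of $[\Theta]$ is meant.

**Definition 2** (Conventions). A *convention* is a measurable map $\operatorname{can}$ on symmetric tensors that is constant on each equivalence class and satisfies $\operatorname{can}(\Theta)\in[\Theta]$. It may depend on a random seed $W$. The seed is independent of $\mathcal E$, its law does not depend on $(\Theta,\sigma)$, and the estimator may use it. The best possible risk on a class $\mathcal P$ is
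$$\mathcal R^*(\mathcal P)=\inf_{W,\ \operatorname{can}_W,\ \hat\Theta_W}\ \sup_{\Theta\in\mathcal P,\ \sigma}\ \mathbb E\|\hat\Theta_W(\mathcal Y)-\operatorname{can}_W(\Theta)\|^2 .$$
The estimate is not aligned with the truth before the loss is computed.

**Remark 1** (Earlier work). When the loss is measured up to permutation, least squares attains $d^{-2m/(m+2)}$, with a logarithm for $m=2$, and this rate is minimax [1, 7, 12]. The upper bound needs only block approximation, so it holds on all three classes by Lemma 4 below.

The standard convention lists the indices by increasing degree [2, 5]. Under a $\beta$-monotonicity assumption on the degrees, Wang [17] gives the bound $d^{-2m/(m+2)}+d^{-\beta(m-1)}$ for $\Theta$ itself. Degree sorting is not always available [9], and richer vertex signatures have been proposed [16]. Orbanz and Szegedy [14] proved that graphons admit a measurable convention. Dym, Lawrence and Siegel [6] proved that continuous conventions do not exist for several related group actions. These results leave open how well the best convention can be estimated.

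**Multiscale sorting and blocking.** The *blocks of level $j$* are the intervals $\{i:\lceil 2^ji/d\rceil=a\}$, $a\in[2^j]$. Let $V_j$ be the $2^{jm}$-dimensional space of tensors that are constant on products of these blocks, and let $P_j$ be the orthogonal projection onto $V_j$.

Let $K=2^J$ be the largest power of two with $K^{m+3}\le d^m/\log^4d$. The seed is $W=(w_1,\dots,w_J)$, where the $w_j$ are independent standard Gaussian vectors of $(V_j,\langle\cdot,\cdot\rangle)$. Put $\lambda_j=(2^{jm/2}+\log d)^{-1}$.

1. *Sorting.* For a chain of permutations $(\pi_1,\dots,\pi_J)$, with $\pi_0=\mathrm{id}$, set $B_j=P_j(\mathcal Y\circ\pi_j)$ and $A_j=B_j-B_{j-1}$. Choose a chain that minimizes
$$\sum_{j=1}^J\Big\{2^j\|\mathcal Y\circ\pi_j-B_j\|^2+2\|A_j\|-\lambda_j\langle w_j,A_j\rangle\Big\},\tag{1}$$
breaking ties by the lexicographic order of $B_J$.

2. *Blocking.* Return $\hat\Theta_W=B_J$.

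**Theorem 1.1** (Optimal rate over all conventions). *Consider Model 1 with $m\ge2$ fixed. For all sufficiently large $d$,*
$$c\,d^{-\frac{2m}{m+3}}\le\mathcal R^*(\mathcal P_{\rm slice})\le\mathcal R^*(\mathcal P_{\rm Sob})\le C\,d^{-\frac{2m}{m+3}}(\log d)^{\frac8{m+3}} .$$
*The upper bound is attained by the estimator above together with a seeded convention.*

**Theorem 1.2** (Entrywise Lipschitz tensors). *In the same setting,*
$$\frac{c}{\log d}\,d^{-\frac{2m}{m+8/3}}\le\mathcal R^*(\mathcal P_{\rm entry})\le C\,d^{-\frac{2m}{m+3}}(\log d)^{\frac8{m+3}} .$$

**Remark 2.** Writing each risk as $d^{-\gamma+o(1)}$, the exponents $\gamma$ are as follows.

| $m$ | up to permutation | best convention, $\mathcal P_{\rm slice}$ or $\mathcal P_{\rm Sob}$ | best convention, $\mathcal P_{\rm entry}$ |
|---|---|---|---|
| 2 | $1$ | $4/5$ | between $4/5$ and $6/7$ |
| 3 | $6/5$ | $1$ | between $1$ and $18/17$ |
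| 4 | $4/3$ | $8/7$ | between $8/7$ and $6/5$ |

Degree monotonicity therefore plays a statistical role as well as a computational one. Without such a restriction, no rule for ordering the indices makes $d^{-2m/(m+2)}$ attainable for the tensor itself, whatever the running time. The lower bounds come from an explicit prior, and they hold even for conventions tailored to that prior. Conversely, by averaging over $W$, every prior on $\mathcal P_{\rm Sob}$ admits a deterministic convention whose Bayes risk meets the upper bound.

**Remark 3** (Where the exponent comes from). Informally, features at resolution $k$ have squared size $k^{-2}$, and each is measured with variance $(k/d)^m$. Denoising succeeds when the variance is below $k^{-2}$. A labeling, however, can be forced to depend on the product of order $k$ signs of such features. It is then stable only when the variance is below $k^{-3}$, which gives $k^{m+3}\approx d^m$.

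The lower bound uses the parity gadgets of Cai, Fürer and Immerman [4] on a random 3XOR system, as in [13, 15]. It also uses the idea of Khot and Naor [11] that symmetry can force high Fourier degree. In the upper bound, the random linear term is related to perturbed optimization [10] and to alignment with a random template [3]. The width estimate uses Maurey's sampling argument.

*Proof of Theorems 1.1 and 1.2.* The upper bounds follow from Lemmas 1 and 2 and the choice of $K$.

For the lower bounds, fix the seed and take $(\Theta,\mathcal Y,\Theta')$ from Lemma 3. On the event in that lemma, $\hat\Theta(\mathcal Y)$ is at distance at least $c\Delta/2$ from $\operatorname{can}(\Theta)$ or from $\operatorname{can}(\Theta')$. The pairs $(\Theta,\mathcal Y)$ and $(\Theta',\mathcal Y)$ have the same law, so
$$\mathbb P\big(\Theta\in\mathcal P,\ \|\hat\Theta(\mathcal Y)-\operatorname{can}(\Theta)\|\ge c\Delta/2\big)\ge1/40 .$$
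Averaging over the seed gives $\mathcal R^*(\mathcal P)\ge c\Delta^2$. $\square$

**Lemma 1** (Two independent runs). *Let $\mathcal Y,\mathcal Y'$ be independent observations of $\Theta$ under permutations $\sigma,\sigma'$. For a seeded estimator, put*
$$Q(\hat\Theta)=\sup_{\Theta\in\mathcal P,\sigma,\sigma'}\mathbb E\Big[\|\hat\Theta_W(\mathcal Y)-\hat\Theta_W(\mathcal Y')\|^2+\operatorname{dist}^2(\hat\Theta_W(\mathcal Y),[\Theta])\Big].$$
*Then $\frac15\inf Q\le\mathcal R^*(\mathcal P)$, and every $\hat\Theta$ has risk at most $5Q(\hat\Theta)$ for some seeded convention.*

**Remark 4.** The theorems thus also describe how closely two analysts can agree on an accurate estimate when they share a seed but have independent, differently labeled data. This is an approximate form of replicability [8].

**Lemma 2** (Stability of the algorithm). *On $\mathcal P_{\rm Sob}$, multiscale sorting and blocking satisfies $Q(\hat\Theta)\le CK^{-2}$.*

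**Lemma 3** (Instability of every convention). *Let $(\mathcal P,\Delta^2)$ be either $(\mathcal P_{\rm slice},d^{-2m/(m+3)})$ or $(\mathcal P_{\rm entry},d^{-6m/(3m+8)}/\log d)$. For large $d$ there is a prior with the following property. Draw $\Theta$ from the prior, let $\mathcal Y=\Theta+\mathcal E$, and draw $\Theta'$ afresh from the posterior given $\mathcal Y$. Then every deterministic convention satisfies*
$$\mathbb P\big(\Theta,\Theta'\in\mathcal P,\ \|\operatorname{can}(\Theta)-\operatorname{can}(\Theta')\|\ge c\Delta\big)\ge1/20 .$$

## 2 Proofs

*Proof of Lemma 1.* The first claim follows from the triangle inequality through $\operatorname{can}_W(\Theta)$.

For the second, generate $\mathcal Y'$ from the lexicographically first member of $[\Theta]$, and let $\mu=\mathbb E[\hat\Theta_W(\mathcal Y')\mid W]$. Define $\operatorname{can}_W(\Theta)$ as the member of $[\Theta]$ nearest to $\mu$, with lexicographic tie-breaking. It depends only on $W$ and $[\Theta]$, and
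$$\|\hat\Theta_W(\mathcal Y)-\operatorname{can}_W(\Theta)\|\le2\|\hat\Theta_W(\mathcal Y)-\mu\|+\operatorname{dist}(\hat\Theta_W(\mathcal Y),[\Theta]).$$
Now apply $(2a+b)^2\le5(a^2+b^2)$ and Jensen's inequality. $\square$

### The upper bound

Fix $\Theta\in\mathcal P_{\rm Sob}$ and write $r_j(\pi)=\|(I-P_j)(\Theta\circ\pi)\|$. The first auxiliary lemma says that an ordering that is good at one level can be slightly changed to be good at all finer levels.

**Lemma 4** (Refinement). *For $0\le j\le J$ we have $r_j(\mathrm{id})\le C2^{-j}$. Moreover, for every $\pi$ there is a permutation $\pi'$ with*
$$\|\Theta\circ\pi'-\Theta\circ\pi\|\le C\big(r_j(\pi)+2^{-j}\big),\qquad r_l(\pi')\le C2^{-l}\quad(j\le l\le J).$$

*Proof.* Suppose a map $x:[d]\to[d]$ satisfies $|x(i)-i|\le s$ for all $i$. Each slice increment lies between $i$ and $x(i)$ for at most $2s$ values of $i$, so Cauchy–Schwarz gives
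$$d^{-1}\textstyle\sum_i\|\Theta_i-\Theta_{x(i)}\|^2\le2s^2/d^2.\tag{2}$$
Projecting one mode at a time shows that $r_l(\pi')\le C2^{-l}$ whenever $\pi'$ maps every block of level $l$ onto an interval. This covers the identity.

Let $I_a$ be the blocks of level $j$. They have at most two different sizes. For each size $s$, list the union of the sets $\pi(I_a)$ of that size in increasing order, and cut the list into runs of $s$ elements. These elements are the edges of an $s$-regular bipartite multigraph between blocks and runs. By König's theorem, this graph splits into $s$ perfect matchings. Choose one uniformly at random. This selects a point $x_a$ that is uniform on $\pi(I_a)$ for each $a$, with exactly one selected point in each run. Consequently,
$$\Big|\sum_{a:\,x_a\le x}|I_a|-x\Big|\le2\lceil d/2^j\rceil\qquad\text{for all }x\in[d].$$

Let $\pi'$ translate the blocks onto consecutive intervals, in increasing order of $x_a$. Finer blocks are then mapped onto intervals, which gives the bound on $r_l(\pi')$. Also $|\pi'(i)-x_a|\le3\lceil d/2^j\rceil$ for $i\in I_a$.

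Let $\bar\Theta_a$ be the mean of the slices indexed by $\pi(I_a)$. For $i\in I_a$, pass from $\Theta_{\pi(i)}$ to $\bar\Theta_a$, then to $\Theta_{x_a}$, and then to $\Theta_{\pi'(i)}$. Averaged over $i\in[d]$, the first step has mean square at most $r_j(\pi)^2$, because it is the residual of blocking in one mode. The second step has the same mean square in expectation, so it obeys that bound for some choice of matchings. The third has mean square at most $C4^{-j}$ by (2). Finally, changing one mode at a time gives
$$\|\Theta\circ\pi'-\Theta\circ\pi\|^2\le m^2d^{-1}\textstyle\sum_i\|\Theta_{\pi'(i)}-\Theta_{\pi(i)}\|^2.\qquad\square$$

**Lemma 5** (Close maxima have close gradients). *Let $w$ be a standard Gaussian vector in a Euclidean space, and let $F,F'$ be maxima of finitely many affine functions. Let $\Pi$ be the nearest-point map onto a compact convex set $\mathcal K$, and put $\operatorname{width}(\mathcal K)=\mathbb E\max_{a\in\mathcal K}|\langle w,a\rangle|$. For every $t>0$,*
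$$\mathbb E\Big[\mathbf 1\{|F(w)-F'(w)|\le t\}\,\|\Pi\nabla F(w)-\Pi\nabla F'(w)\|^2\Big]\le8t\operatorname{width}(\mathcal K).$$

*Proof.* First replace $F,F'$ by smooth log-sum-exp approximations, and replace $\Pi$ by a mollification. The latter is still monotone and takes values in $\mathcal K$.

Put $U=\Pi\circ\nabla F$. The symmetric part of the Jacobian $D\Pi$ and the Hessian $\nabla^2F$ are both positive semidefinite. Hence $\operatorname{div}U=\operatorname{tr}(D\Pi\,\nabla^2F)\ge0$. Gaussian integration by parts gives $\mathbb E\operatorname{div}U=\mathbb E\langle w,U\rangle\le\operatorname{width}(\mathcal K)$.

Take a smooth nondecreasing $\psi$ with bounded derivative, such that $|\psi|\le2t$ and $\psi'=1$ on $[-t,t]$. A second integration by parts yields
$$\big|\mathbb E\langle\nabla\{\psi(F-F')\},U\rangle\big|=\big|\mathbb E\,\psi(F-F')\{\langle w,U\rangle-\operatorname{div}U\}\big|\le4t\operatorname{width}(\mathcal K).$$
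The same bound holds with $U'=\Pi\circ\nabla F'$ in place of $U$. Subtracting,
$$\mathbb E\,\psi'(F-F')\langle\nabla F-\nabla F',U-U'\rangle\le8t\operatorname{width}(\mathcal K).$$
Dominated convergence removes the smoothing. The lemma follows because $\langle a-b,\Pi a-\Pi b\rangle\ge\|\Pi a-\Pi b\|^2$. $\square$

*Proof of Lemma 2.* Permuting the data does not change the output, and the noise law is permutation invariant. We may therefore take $\sigma=\sigma'=\mathrm{id}$.

**Step 1: the noise.** Put $\eta=1/(JK)$. Let $\mathcal G$ be the event that $\lambda_j\|w_j\|\le1$ for $1\le j\le J$ and that, for all $0\le j\le J$ and all $\pi$,
$$\|P_j(\mathcal E\circ\pi)\|\le\eta,\qquad|\langle(I-P_j)(\Theta\circ\pi),\mathcal E\circ\pi\rangle|\le\eta\,r_j(\pi).$$
The vector $d^{m/2}\mathcal E$ is standard Gaussian for our inner product. Since $d^{m/2}/K\ge\max(K^{(m+1)/2},d^{3/5})$, we have $d^{m/2}\eta\ge K^{m/2}+4\sqrt{d\log d}$ for large $d$. Gaussian concentration and a union bound give $\mathbb P(\mathcal G^c)\le d^{-10}$.

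Define $\ell_j(\pi)=\|(I-P_j)(\mathcal Y\circ\pi)\|^2-\|\mathcal E\|^2$. Expanding the square,
$$\ell_j(\pi)=r_j(\pi)^2+2\langle(I-P_j)(\Theta\circ\pi),\mathcal E\circ\pi\rangle-\|P_j(\mathcal E\circ\pi)\|^2.\tag{3}$$
On $\mathcal G$ we have $r_j^2/2-3\eta^2\le\ell_j\le2r_j^2+\eta^2$. We replace the squared residuals in (1) by $\ell_j(\pi_j)$, which leaves the minimizers unchanged.

Let $\bar A_j=P_j(\Theta\circ\pi_j)-P_{j-1}(\Theta\circ\pi_{j-1})$ be the noiseless increment. On $\mathcal G$, $\|A_j-\bar A_j\|\le2\eta$.

**Step 2: minimizers are good at every level.** Call a chain *regular* if
$$r_j(\pi_j)+\|\bar A_j\|\le C_02^{-j}\qquad(1\le j\le J),$$
where $C_0$ is a sufficiently large constant. Regularity depends on neither the noise nor the seed, and the identity chain is regular. We claim that on $\mathcal G$ every minimizer is regular.

On $\mathcal G$, the $l$th term of the criterion lies between $2^l\ell_l+\|A_l\|$ and $2^l\ell_l+3\|A_l\|$. Given a minimizer and $j\ge1$, apply Lemma 4 to $\pi_{j-1}$ at level $j-1$. Replace each of $\pi_j,\dots,\pi_J$ by the resulting $\pi'$.

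The terms with $l<j$ are unchanged. The new noiseless increments have norm at most $C(r_{j-1}(\pi_{j-1})+2^{-j})$ for $l=j$, and at most $C2^{-l}$ for $l>j$. Since $J\eta+\sum_l2^l\eta^2\le C/K$, minimality gives
$$2^{j-1}r_j(\pi_j)^2+\|\bar A_j\|\le C\big(r_{j-1}(\pi_{j-1})+2^{-j}\big).\tag{4}$$
Thus $z_j=2^jr_j(\pi_j)$ satisfies $z_j^2\le C(z_{j-1}+1)$ and $z_0\le C$. By induction the $z_j$ are bounded by a constant, and (4) then bounds $\bar A_j$.

**Step 3: regular increments have small width.** We construct convex sets $\mathcal K_j\subset V_j$, depending only on $\Theta$, that contain $\bar A_j$ for every regular chain and satisfy
$$\operatorname{width}(\mathcal K_j)\le C\sqrt{2^{-j}\log d}.\tag{5}$$

Given maps $x^1,\dots,x^m:[2^j]\to[d]$, form the tensor $T\in V_j$ whose value on the block $(a_1,\dots,a_m)$ is $\Theta(x^1(a_1),\dots,x^m(a_m))$. There are at most $d^{m2^j}$ such tensors. If the $x^l(a)$ are independent and uniform on $\pi_j(I_a)$, then
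$$\mathbb ET=P_j(\Theta\circ\pi_j),\qquad\mathbb E\|T-\mathbb ET\|^2=r_j(\pi_j)^2.$$
Construct $T'$ in the same way at level $j-1$. For a regular chain, $\bar A_j=\mathbb E(T-T')$ and $\mathbb E\|T-T'\|\le C2^{-j}$.

We can therefore take $\mathcal K_j$ to be $C2^{-j}$ times the convex hull of $0$ and all the unit vectors $(T-T')/\|T-T'\|$. There are at most $d^{2m2^j}$ of these, so the Gaussian maximal inequality gives (5).

**Step 4: comparing two runs.** Let $\tilde\ell_j$ be (3) with $\|P_j(\mathcal E\circ\pi)\|^2$ truncated at $\eta^2$. Define
$$F_{\mathcal E}(W)=\max_{\text{regular chains}}\ \sum_{j=1}^J\big\{\lambda_j\langle w_j,A_j\rangle-2\|A_j\|-2^j\tilde\ell_j(\pi_j)\big\}.$$
This is a maximum of finitely many affine functions of $W$. On $\mathcal G$, the chain chosen by the algorithm attains the maximum. Its increments $\hat A_j$ therefore satisfy $\nabla_{w_j}F_{\mathcal E}=\lambda_j\hat A_j$ almost surely on $\mathcal G$.

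Fix $W$ with $\lambda_j\|w_j\|\le1$ for all $j$. The $j$th summand is Lipschitz in $\mathcal E$, with constant at most $6+2^{j+1}(r_j+\eta)\le C$. So $F_{\mathcal E}(W)$ is $CJ$-Lipschitz in $\mathcal E$. By Gaussian concentration, with probability at least $1-d^{-10}$,
$$|F_{\mathcal E}(W)-F_{\mathcal E'}(W)|\le t:=Cd^{-m/2}\log^{3/2}d.\tag{6}$$

Let $\Omega$ be the event that (6) holds and that $\mathcal G$ holds for both runs. Condition on $\mathcal E$, $\mathcal E'$ and $(w_l)_{l\ne j}$, and apply Lemma 5 to $F_{\mathcal E}/\lambda_j$ and $F_{\mathcal E'}/\lambda_j$. With $\Pi_j$ the projection onto $\mathcal K_j$, we obtain
$$\mathbb E\big[\mathbf 1_\Omega\|\Pi_j\hat A_j-\Pi_j\hat A_j'\|^2\big]\le Ct\sqrt{\log d}\,\big(2^{j(m-1)/2}+2^{-j/2}\log d\big).$$
On $\Omega$ we have $\|\hat A_j-\Pi_j\hat A_j\|\le2\eta$ in both runs, and $\|B_0-B_0'\|\le2\eta$. Since $\hat\Theta=B_0+\sum_j\hat A_j$, Minkowski's inequality gives
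$$\mathbb E\big[\mathbf 1_\Omega\|\hat\Theta-\hat\Theta'\|^2\big]\le Cd^{-m/2}K^{(m-1)/2}\log^2d+C(J\eta)^2\le CK^{-2}.$$
Also $\operatorname{dist}(\hat\Theta,[\Theta])\le r_J(\pi_J)+\eta\le C/K$ on $\Omega$.

Finally, $\|\hat\Theta-P_0\Theta\|\le C+\|\mathcal E\|$ always holds, and $\mathbb P(\Omega^c)\le3d^{-10}$. By Cauchy–Schwarz, $\Omega^c$ contributes $O(d^{-5})$ to $Q$. $\square$

### The lower bound

We begin with standard properties of random parity systems.

**Lemma 6.** *There are constants $D,\epsilon_0>0$ such that, for all large $n$, some list $\mathcal C$ of at most $2000n$ three-element subsets of $[n]$, called clauses, has these properties:*

(a) *every variable $v\in[n]$ lies in at most $D$ clauses;*

(b) *every set of at least $n/6$ variables contains at least $2n$ clauses;*

(c) *no collection of at most $\epsilon_0n$ clauses has a singleton as its symmetric difference.*

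*Proof.* Draw $2000n$ independent uniform triples. A fixed set of at least $n/6$ variables contains each triple with probability at least $1/250$. By Chernoff's bound, it contains fewer than $4n$ triples with probability at most $e^{-n}$. This survives a union bound over the $2^n$ sets.

If $s$ triples have a singleton as their symmetric difference, then $s\ge3$, and they cover at most $(3s+1)/2\le5s/3$ variables. With $q=\lfloor5s/3\rfloor$, the probability that (c) fails is at most
$$\sum_{3\le s\le\epsilon_0n}\binom{2000n}{s}\binom nq\Big(\frac qn\Big)^{3s}\le\sum_{s\ge3}(C\epsilon_0^{1/3})^s\le\frac14$$
for small $\epsilon_0$.

Now delete every triple that contains a variable of degree greater than $D$. By Markov's inequality, each triple is deleted with probability at most $C/D$. For large $D$, at most $2n$ triples are deleted with probability at least $3/4$. The remaining list satisfies (a)–(c) with positive probability. $\square$

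*Proof of Lemma 3.* We build tensors in which random features fix the sign of every clause. A labeling must also assign signs to the variables, and we show that it cannot do so stably.

**Step 1: the prior.** Take $\mathcal C$ from Lemma 6, and write its clauses as $e=\{e_1,e_2,e_3\}$. Put $N=M|\mathcal C|\asymp Mn$, with the parameters below and a small constant $c_1\le1$.

| class | $n$ | $M$ | $\delta$ |
|---|---|---|---|
| $\mathcal P_{\rm slice}$ | $\lceil d^{m/(m+3)}\rceil$ | $1$ | $c_1/N$ |
| $\mathcal P_{\rm entry}$ | $\lceil d^{2m/(3m+8)}\rceil$ | $\lceil\sqrt n\rceil$ | $c_1/(N\sqrt{\log d})$ |

In both cases $\delta\asymp c_1\Delta$ and $d^mN^{-m-2}\asymp n$. Let $b=\lfloor d/(10^5Mn)\rfloor\asymp d/N$, which tends to infinity.

Cut $[d]$ into eight consecutive segments of length $d'=\lfloor d/8\rfloor$ and a remainder. Label the segments by the elements $s=(s_1,s_2,s_3)$ of $\{\pm1\}^3$, giving the remainder any label. Let $s(i)$ be the label of index $i$. Let $u(i)$ be its position in its segment, counted alternately forward and backward. Then $|u(i+1)-u(i)|\le1$, and $u\le7$ on the remainder.

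Inside $\{8,\dots,d'\}$, place four disjoint zones:

- variable intervals $I_v$, $v\in[n]$, each of length $Mb$;
- clause intervals $I_e$, $e\in\mathcal C$, each of length $Mb$;
- anchor intervals $L'_1,\dots,L'_N$, each of length $b$;
- one padding interval $I_0$ of length $nMb$.

Cut the clause intervals further into pieces $L_1,\dots,L_N$ of length $b$, and let $e(p)$ be the clause with $L_p\subset I_{e(p)}$. An index $i$ *belongs* to an interval if $u(i)$ lies in it. Each zone has at least $cd$ indices.

Fix $\theta=10^{-5}/m$. Let $\varphi:[0,1]\to[-1,1]$ be Lipschitz, with $\varphi(0)=0$, $\varphi(1-x)=-\varphi(x)$, and $\varphi=1$ on $[\theta,\frac12-\theta]$. We call this interval and its mirror image the *plateaus*. For an interval $I$, set
$$\varphi_I(i)=\varphi\Big(\frac{u(i)-\min I+1/2}{|I|}\Big)$$
if $i$ belongs to $I$, and $\varphi_I(i)=0$ otherwise. This vector sums to zero on each segment.

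Let $\operatorname{Sym}$ denote the sum over all permutations of the $m$ modes. Define
$$\begin{aligned}
R(i_1,\dots,i_m)&=\frac1{2d}\sum_{l=1}^m u(i_l),\\
S&=\operatorname{Sym}\sum_{e\in\mathcal C}\sum_{t=1}^3(s_t\varphi_{I_e})\otimes(s_1\varphi_{I_{e_t}})\otimes\varphi_{I_0}^{\otimes(m-2)},\\
\Phi_{p,\mathbf q}&=\operatorname{Sym}\big[(s_1s_2s_3\varphi_{L_p})\otimes\varphi_{L'_{q_2}}\otimes\dots\otimes\varphi_{L'_{q_m}}\big],
\end{aligned}$$
where $p\in[N]$ and $\mathbf q=(q_2<\dots<q_m)$. The tensors $\Phi_{p,\mathbf q}$ have disjoint supports and a common squared Frobenius norm of order $b^m$. The prior is
$$\Theta_h=R+\delta\Big(\sqrt n\,S+\sum_{p,\mathbf q}h_{p,\mathbf q}\Phi_{p,\mathbf q}\Big),\qquad h_{p,\mathbf q}\ \text{independent }N(0,1).\tag{7}$$

Call $h$ *typical* if the following three conditions hold:

- $\max|h_{p,\mathbf q}|\le\sqrt{4m\log d}$;
- for each piece $L_p$ and each anchor $L'_q$, the coefficients involving it have sum of squares at most $2N^{m-1}$;
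- for each $p$, at least half of the coefficients $h_{p,\mathbf q}$ have absolute value at least $1/2$.

By Gaussian, chi-square and binomial tail bounds, $h$ is typical with probability $1-o(1)$.

Increasing the first index by one changes $R$ by at most $1/(2d)$. It changes the entries of $S$ by at most $Cn/d$, and by Lemma 6(a) it does so on at most a fraction $C/n$ of the slice. It changes the entries of each $\Phi_{p,\mathbf q}$ by at most $CN/d$. For typical $h$, the slice increments and the entry increments of $\Theta_h$ are therefore at most
$$\frac1{2d}+\frac{C\delta(n+N)}d\qquad\text{and}\qquad\frac1{2d}+\frac{C\delta(n^{3/2}+N\sqrt{\log d})}d,$$
respectively. So $\Theta_h\in\mathcal P$ when $c_1$ is small.

**Step 2: approximate symmetries preserve the variable signs.** Let $X_v(i)=s_1(i)$ if $i$ belongs to $I_v$, and $X_v(i)=0$ otherwise. The variable zone has $d_0=8nMb$ indices. For a permutation $\tau$, define
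$$\operatorname{ov}(\tau)=\frac1{d_0}\sum_{i,v}X_v(i)X_v(\tau(i))\in[-1,1].$$
We claim that there is a constant $c_2>0$ such that, for typical $h$,
$$\|\Theta_h\circ\tau-\Theta_h\|\le c_2\delta\quad\Longrightarrow\quad\operatorname{ov}(\tau)\ge1/4.\tag{8}$$

Assume the left side. The tensor $\Theta_h-R$ is a sum of products of $m\ge2$ mean-zero vectors. It is thus orthogonal to every function of a single index, and so are its permuted versions. Hence both $R\circ\tau-R$ and
$$Z:=(\Theta_h-R)\circ\tau-(\Theta_h-R)$$
have norm at most $c_2\delta$. Since $u\circ\tau-u$ has mean zero, the bound on $R\circ\tau-R$ gives
$$d^{-1}\textstyle\sum_i|u(\tau(i))-u(i)|^2\le Cc_2^2\delta^2d^2\le Cc_2^2b^2.\tag{9}$$

Call an index $i$ *good* if, for every interval or piece to which it belongs, $u(i)$ and $u(\tau(i))$ lie on the same plateau of that interval or piece. An index can fail to be good in only two ways. It may lie within relative distance $2\theta$ of an endpoint or a midpoint, which accounts for at most a fraction $16\theta+o(1)$ of any zone. Or its position may move by more than $\theta b$, which (9) controls. For small $c_2$, all but a fraction $20\theta$ of each zone is good.

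Suppose that $\operatorname{ov}(\tau)<1/4$. Call a good index of the variable zone *flipped* if $\tau$ reverses its sign $s_1$. More than $3/8$ of this zone is flipped or not good, so at least $1/3$ is flipped. Thus at least $n/6$ variables have at least $1/6$ of their indices flipped. By Lemma 6(b), at least a fraction $1/1000$ of the clauses consist entirely of such variables. Since $20\theta\le1/2000$, these clauses have at least $cd$ good indices. Let $i$ be one of them, belonging to $L_p\subset I_e$. There are two cases.

1. *The sign $s_t$ is the same at $i$ and $\tau(i)$ for some $t$.* Consider the entries whose indices are $i$, a flipped index of $I_{e_t}$, and $m-2$ good padding indices. They form at least a fraction $c/n$ of slice $i$. On these entries, $\Theta_h-R$ has absolute value at least $\delta\sqrt n$ and changes sign under $\tau$.

2. *All three signs are reversed.* Then $s_1s_2s_3$ is reversed. Consider the entries whose indices are $i$ and good indices of $L'_{q_2},\dots,L'_{q_m}$, for those $\mathbf q$ with $|h_{p,\mathbf q}|\ge1/2$. At least half of all the anchor tuples meet the condition on $h$, and at most a fraction $20\theta(m-1)\le1/4$ contain an index that is not good. So these entries form at least a fraction $c$ of slice $i$. On them, $\Theta_h-R$ has absolute value at least $\delta/2$ and changes sign under $\tau$.

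In both cases $\|Z_i\|^2\ge c\delta^2$. Hence $\|Z\|^2\ge c\delta^2$, with $c$ independent of $c_2$. This is a contradiction for small $c_2$, and (8) follows.

**Step 3: every labeling of the variables has high degree.** For $\xi\in\{\pm1\}^n$, define an involution $\tau_\xi$ of $[d]$ that preserves $u$. On indices belonging to $I_v$, it multiplies $s_1$ by $\xi_v$. On indices belonging to $I_e$, it multiplies each $s_t$ by $\xi_{e_t}$. It fixes all other indices. Both $R$ and $S$ are invariant under $\tau_\xi$, so
$$\Theta_h\circ\tau_\xi=\Theta_{\xi h},\qquad\text{where }(\xi h)_{p,\mathbf q}=h_{p,\mathbf q}\prod_{v\in e(p)}\xi_v .$$

Fix a convention. Let $\pi_h$ be uniform among the permutations $\pi$ with $\Theta_h\circ\pi=\operatorname{can}(\Theta_h)$. Since $\operatorname{can}(\Theta_{\xi h})=\operatorname{can}(\Theta_h)$, the permutation $\pi_{\xi h}$ has the same law as $\tau_\xi\pi_h$. The bounded functions $f_{i,v}(h)=\mathbb E[X_v(\pi_h(i))\mid h]$ therefore satisfy
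$$f_{i,v}(\xi h)=\xi_vf_{i,v}(h),\qquad\textstyle\sum_{i,v}f_{i,v}(h)^2\le d_0 .\tag{10}$$

Under $h\mapsto\xi h$, a product Hermite polynomial of total degree $k$ is multiplied by a product of $k$ clause signs $\prod_{v'\in e}\xi_{v'}$. By (10), it can appear in the expansion of $f_{i,v}$ only if that product equals $\xi_v$ for every $\xi$. By Lemma 6(c), every Hermite component of $f_{i,v}$ has degree greater than $\epsilon_0n$.

**Step 4: posterior resampling.** Each coordinate of $h$ is observed independently with signal-to-noise ratio $\kappa=\delta^2\|\Phi_{p,\mathbf q}\|_F^2$. By the choice of parameters, $\kappa\to\infty$ and $\kappa\le Cc_1^2n$. If $h'$ is a posterior draw, then $h$ and $h'$ are standard Gaussian vectors with coordinatewise correlation $\rho=\kappa/(1+\kappa)$. In particular,
$$\mathbb E\|\Theta_h-\Theta_{h'}\|^2\le C(1-\rho)\delta^2=o(\delta^2).\tag{11}$$

Given $(h,h')$, draw $\pi_h$ and $\pi_{h'}$ independently, and put $\tau=\pi_{h'}\pi_h^{-1}$. The Gaussian noise operator multiplies Hermite components of degree $k$ by $\rho^k$. Step 3 therefore gives
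$$\mathbb E\operatorname{ov}(\tau)=\frac1{d_0}\sum_{i,v}\mathbb E f_{i,v}(h)f_{i,v}(h')\le\rho^{\epsilon_0n}\le e^{-\epsilon_0n/(1+\kappa)}\le\frac18$$
when $c_1$ is small. As $\operatorname{ov}\ge-1$, Markov's inequality shows that $\operatorname{ov}(\tau)<1/4$ with probability at least $1/10$. When this happens and $h$ is typical, (8) implies
$$c_2\delta<\|\Theta_h\circ\pi_{h'}-\Theta_h\circ\pi_h\|\le\|\Theta_h-\Theta_{h'}\|+\|\operatorname{can}(\Theta_{h'})-\operatorname{can}(\Theta_h)\|.$$
By (11), with probability at least $1/10-o(1)$, both $h$ and $h'$ are typical and the last term is at least $c_2\delta/2$. The $o(1)$ term does not depend on the convention. $\square$

## 3 Further thoughts

The exact exponent for $\mathcal P_{\rm entry}$ is not determined here. The only difference between the two lower bounds, apart from a logarithm, comes from the sparse term $\sqrt n\,S$ in (7). An entrywise Lipschitz condition forces $n^{3/2}\lesssim N$, whereas a condition on slices allows $n\asymp N$. Can an estimator exploit this restriction and attain $d^{-2m/(m+8/3)}$?

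Wang [17] observes that degree sorting solves an optimization problem over orderings. Criterion (1) keeps that form, but we minimize it by exhaustive search. Its convention is also random, and the chosen representative need not itself be Lipschitz. The lower bounds continue to hold if one requires polynomial time, a deterministic convention or a smooth representative. Our upper bound does not cover these requirements. Which conditions weaker than degree monotonicity restore the rate $d^{-2m/(m+2)}$ under all three?
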